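# Habituation and the Empirical Content of Bush–Mosteller Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Diermeier and Ting (2002) showed that aspiration-based learning can sustain any outcome of a game, and that on a finite state space inertia and noise for every player can restore a unique limiting distribution. This paper shows that the continuous Bush–Mosteller model with habituating aspirations usually needs neither. The games are finite, with deterministic payoffs and at least two players. The stimulus is Lipschitz, less than one, and zero exactly when payoff equals aspiration. If the game is *responsive*, as generic games are, the process converges to one totally mixed distribution from every initial state, except those in which everyone is already certain of an action and satisfied with the result. Responsiveness is also necessary for this conclusion. Convergence is faster than any power of time, uniformly as trembles vanish. In generic games the error at time $t$ is eventually at most $\exp(-c\log^2t)$. In the Prisoner's Dilemma, averaged over stationary initial states, this order is exact. Finally, for the original finite-state models with inertia, the sufficient conditions for uniqueness are weakened: in generic games one noisy player is enough.

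## 1 Introduction

A theory of adaptive behavior is informative to the extent that it rules things out. Bendor, Diermeier and Ting (2002; henceforth BDT) found that theories of aspiration-based learning do badly by this standard. According to their "folk theorems," every outcome of the stage game is stable for suitable initial propensities and aspirations, even if aspirations follow experience. Their principal remedy, Theorem 5, is randomness. They place propensities and aspirations on a finite grid, make the players occasionally inert, and expose every player to some form of noise. Under mild conditions on payoffs, the process then has a unique limiting distribution.

Related theories also rely on noise. In the satisficing models of Karandikar et al. (1998) and Chasparis, Arapostathis and Shamma (2013), unperturbed play settles on a pure outcome, and rare perturbations select among such outcomes. Chasparis (2025) gives an analysis of this kind for learning automata with aspirations. For the Bush–Mosteller (1955) model, Izquierdo et al. (2007) and Izquierdo, Izquierdo and Gotts (2008) analyze long-run behavior in games with fixed aspirations, and Börgers and Sarin (2000) treat a single decision maker whose aspiration moves.

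The work closest to the present paper is computational. Macy and Flache (2002) observed in simulations that *habituation*, the drift of aspirations toward recent payoffs, destabilizes cooperation. Masuda and Nakamura (2011) simulated a variant in which cooperation is nevertheless frequent. I know of no earlier theorem on the limiting distribution of these models in general games.

The main result here is that in these models habituation alone yields a unique prediction. No trembles, payoff shocks, bounds on propensities or inertia are needed. The equilibria of the folk theorem still exist, but a process that does not begin locked into one never settles on one. Theorem 1 identifies exactly the games in which all other initial states lead to a common, totally mixed limit. It also bounds the speed of convergence, and Theorem 2 shows that the bound for generic games is sharp.

These two results concern linear learning rules on a continuous state space, and they do not carry over to BDT's grids. For grids, Theorem 3 contains parts (1)–(3) of their Theorem 5 and shows that one noisy player is typically enough.

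The proof of Theorem 1 views the model as a system of distance-diminishing maps with state-dependent probabilities, in the tradition of Norman (1968) and Barnsley et al. (1988). The uniqueness theorems of that literature cannot apply directly, because the process has several absorbing states and lingers arbitrarily long near them. The main new step is to show that close approaches to these states are too rare to matter.

## 2 The Model and Its "Folk Theorem"

There are $n\ge2$ players. Player $i$ has a finite set $X_i$ of at least two actions and receives the payoff $u_i(x)$ at the profile $x\in X=\prod_iX_i$. She has a vector of propensities $p_i$, which may be any probability distribution on $X_i$. She also has an aspiration $a_i$ in a compact interval $I_i$ that contains her payoffs. A *state* is a list $s=(p_i,a_i)_i$, and $S$ is the set of states. A state is *totally mixed* if all its propensities are positive.

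In each period the players choose independently, with probabilities

$$\sigma_i=(1-\varepsilon_i)p_i+\varepsilon_i\tau_i .$$

Here $\tau_i$ is a fixed, totally mixed distribution and $\varepsilon_i\in[0,\frac12]$ is a tremble probability. The case of chief interest is $\varepsilon=0$, in which the players simply follow their propensities. After the profile $x$ is played, each player adjusts as follows.

**Axiom 1** *(habituation): The new aspiration is $(1-h_i)a_i+h_iu_i(x)$, where $h_i\in(0,1]$ is fixed.*

**Axiom 2** *(stimulus): The strength of feedback is a number $r=r_i(x,a_i)\in[0,1)$. It is Lipschitz in $a_i$, and it is zero if and only if $a_i=u_i(x)$.*

**Axiom 3** *(positive feedback): If $u_i(x)\ge a_i$, the new propensity vector is $(1-r)p_i+r\mathbf 1_{x_i}$, where $\mathbf 1_{x_i}$ puts all weight on $x_i$.*

**Axiom 4** *(negative feedback): If $u_i(x)<a_i$, the action $x_i$ loses the fraction $r$ of its propensity. The other actions divide this amount in fixed positive shares, which may depend on $i$ and $x_i$.*

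Different players may use different rules. The axioms cover the stimulus of Macy and Flache, $r=\ell\,|u_i(x)-a_i|/\max_y|u_i(y)-a_i|$ with $0<\ell<1$ and nonconstant $u_i$. They also cover that of Masuda and Nakamura, $r=\tanh(\beta|u_i(x)-a_i|)$ with $0<\beta<\infty$.

Write $s_t$ for the state at the start of period $t$, and $P^t_s$ for its distribution when $s_0=s$.

**Definition 1** *When $\varepsilon=0$, a state is **locked** if there is a profile $x$ such that $p_i(x_i)=1$ and $a_i\le u_i(x)$ for all $i$. When $\varepsilon\neq0$, no state is locked.*

From a locked state the profile $x$ is played forever. Every profile has locked states, and this is BDT's folk theorem in the present setting. The question is what happens from all the other states.

## 3 The Endogenous Solution – Habituation

There is one evident obstacle to a unique prediction. Some players may be content with a restricted set of actions while nothing that the others do ever disturbs them. Call a nonempty product set $B=\prod_iB_i\subseteq X$ a *box*.

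**Definition 2** *A box $B$ is **closed** if every player with $B_i\ne X_i$ has a constant payoff on $B$. A game is **responsive** if its only closed boxes are $X$ and the single profiles. It is **strongly responsive** if, in addition, every unilateral change of action alters the payoff of some other player.*

Responsiveness is close to Young's (2009) *interdependence*, which requires that from every profile, every nonempty proper group of players can change the payoff of some outsider. In fact, a game is responsive if and only if it is interdependent and no unilateral change leaves all payoffs the same. A failure of either condition exhibits a nontrivial closed box. Conversely, given such a box, consider the players with $B_i=X_i$. If there are any, they violate interdependence. If there are none, all payoffs are constant on the box.

A game is strongly responsive whenever each unilateral change alters the payoffs of all the other players. This covers generic games, the Prisoner's Dilemma and linear public goods games. Every responsive game with two actions per player is also strongly responsive.

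The speed of convergence must depend on how nearly deterministic the initial behavior is. This is measured by

$$z(s)=\sum_i\Big(1-\max_{y\in X_i}p_i(y)+\varepsilon_i\Big).$$

Distributions on $S$ are compared by the Wasserstein distance $W$, the largest difference between the expectations they give to a 1-Lipschitz function. This distance metrizes weak convergence. The choice of norm on $S$ affects only constants.

**Theorem 1** *Suppose Axioms 1–4 hold and the game is responsive. For every $\varepsilon\in[0,\frac12]^n$, including $\varepsilon=0$, there is a stationary distribution $\mu_\varepsilon$ with the following properties.*

1. ***Unique prediction:*** *From every state $s$ that is not locked, $P^t_s$ converges weakly to $\mu_\varepsilon$. With probability one the empirical distribution of the states does too, and the frequency of each profile converges to a positive constant that is independent of $s$.*

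2. ***Speed:*** *There are $\gamma>0$ and, for every $A>0$, a constant $C_A$ such that*
$$W(P^t_s,\mu_\varepsilon)\le C_At^{-A}\qquad\text{whenever }t\ge1\text{ and }z(s)>t^{-\gamma}.$$
*If the game is strongly responsive, the bound improves to $C\exp(-c\log^2t)$ for some $c,C>0$. None of these constants depends on $s$ or $\varepsilon$.*

3. ***Robustness:*** *The distribution $\mu_\varepsilon$ is concentrated on totally mixed states and is weakly continuous in $\varepsilon$.*

*Conversely, if the game is not responsive and $\varepsilon=0$, then there is an unlocked state from which some profile is never played. Hence property 1 fails.*

The Prisoner's Dilemma shows why the theorem holds. Suppose both players are nearly certain to cooperate. Further cooperation adds little to their certainty. Their aspirations catch up with their payoffs, so a run of any length supplies only a bounded amount of reinforcement. Sooner or later, then, somebody defects. If Row defects alone, Column is disappointed by the action she was nearly sure to take, and her propensity for it falls by a fixed fraction.

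To come very close to a locked state, the players therefore need a long series of coincidences, such as simultaneous defections. Each is less likely than the one before. Driving the probability of defection down to $q$ takes on the order of $\log(1/q)$ coincidences, whose joint probability is at most about $\exp(-c\log^2(1/q))$. The resulting spell of cooperation lasts only about $1/q$ periods, which is far too short to make up for its rarity.

Part 3 bears on a common method of equilibrium selection, in which trembles are sent to zero so as to single out a few pure outcomes (see BDT, note 10). Here that method returns $\mu_0$, whatever the relative rates at which the players' trembles vanish. And $\mu_0$ gives the folk-theorem equilibria probability zero.

The next result shows that the rate $\exp(-c\log^2t)$ is a real feature of the model. It also gives a prediction about observable play.

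**Theorem 2** *Suppose Axioms 1–4 hold, $\varepsilon=0$, and the game is responsive with two actions per player. Suppose the profiles $x$ and $y$ differ in every coordinate and $u_i(x)>u_i(y)$ for all $i$. Then there are $c,C>0$ such that, for all large $t$, both of the following lie between $\exp(-C\log^2t)$ and $\exp(-c\log^2t)$:*

1. *the probability that $x$ is played in each of the first $t$ periods, when $s_0$ has distribution $\mu_0$;*
2. *the average error $\int W(P^t_s,\mu_0)\,\mu_0(ds)$.*

In the Prisoner's Dilemma, take $x$ to be mutual cooperation and $y$ mutual defection. Long spells of cooperation are then rarer than any power law would imply, but more common than any exponential law would imply.

## 4 The Finite-State Solution – A Single Noisy Player

This section replaces Axioms 1–4 by the setting of BDT's Theorem 5. Payoffs may be random, with a fixed, finitely supported distribution at each profile. Each player has finitely many propensity vectors, and for each action exactly one of these gives it maximal propensity. She also has finitely many aspiration levels, which include all her possible payoffs.

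In each period, independently across players and periods, a player updates her propensities, her aspiration, both or neither. All four cases have positive probability. The updating rules are time-homogeneous, may be random, and satisfy the following consequences of BDT's axioms.

**(G1)** An updated aspiration moves strictly toward the current payoff without passing it, or stays put if the two are equal.

**(G2)** If the payoff exceeds the aspiration, updating raises the propensity of the action used, or keeps it maximal if it already is.

**(G3)** If the payoff is below the aspiration, then for each other action there is a positive probability that updating gives it positive propensity.

Call this a *grid process*. On a grid some noise is indispensable. Take the deterministic Prisoner's Dilemma, with pure propensities feasible, and start from a totally mixed state. With positive probability each aspiration falls to the sucker's payoff while propensities are inert. Finitely many rounds of mutual cooperation, with aspirations inert, then lock the process. So do finitely many rounds of mutual defection.

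The noise need not reach everyone, however. Call a player *erratic* if each of her actions has positive probability in every state, either because she trembles or because zero propensities are excluded. Say that a player's payoff *varies* on a set of profiles if at least two different values of it are possible on that set.

**Theorem 3** *Consider a grid process with a possibly empty set $E$ of erratic players. Suppose that:*

1. *the payoff of each erratic player varies on $X$; and*
2. *the other players can be ordered $j_1,\dots,j_k$ so that, for every $l$ and every profile $x$, the payoff of $j_l$ varies on the set of profiles that agree with $x$ outside $E\cup\{j_1,\dots,j_{l-1}\}$.*

*Then the process converges from every initial state to a unique limiting distribution.*

In parts (1) and (2) of BDT's Theorem 5, everyone is erratic and some outcome gives everyone more than her minimal payoff. Theorem 3 needs only nonconstant payoffs there, so it also covers games such as Matching Pennies. In their part (3), all payoffs are random at every profile, so both conditions hold automatically. (Their part (4), on trembles of the state itself, is a separate result.)

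The main gain is that dissatisfaction can carry noise from one player to the next. If a single player trembles, her payoff is not constant, and her choice always matters to each of the others, then the prediction is unique however large the group.

## 5 Conclusions

Whether an adaptive model needs noise in order to make a prediction depends on its state space. On a finite grid, finitely many rewards can make a player certain, and some noise is needed, although one noisy player is usually enough. In the continuous Bush–Mosteller model, habituation stops reinforcement short of certainty. In responsive games the folk theorem then describes only processes that begin in a locked state, and all others have the same long-run behavior.

The results do not give a formula for the limiting distribution, and the constants in Theorem 1 may be large when habituation is slow. They do show that a single sufficiently long simulation from any unlocked state estimates that distribution. The exact rate of convergence in games that are responsive but not strongly responsive remains open.

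## Appendix

### Proof of Theorem 1

Assume until the last step that the game is responsive. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the game, the rules and the $\tau_i$, but never on $\varepsilon$ or on the state.

Let $h=\min_ih_i$ and $M=\sum_i|X_i|$. Let $D$ be the largest length of an interval $I_i$, and $g$ the smallest gap between two distinct payoffs of the same player. Let $w$ be the smallest share in Axiom 4, $\Lambda$ a common Lipschitz constant of the stimuli, and $\bar r<1$ their maximum. By compactness there is $r_*>0$ such that $r_i(x,a_i)\ge r_*$ whenever $|u_i(x)-a_i|\ge hg/2$. Call feedback *strong* if $r\ge r_*$.

A *word* is a finite sequence of profiles, and a *run* is a word $x^k$ that repeats one profile. Playing the word $U$ from $s$ leads to a state $F_U(s)$. Fix $K\ge1$ with $(1-h)^KD\le hg/4$. Axiom 1 gives the following fact.

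> $(*)$ After $x^K$, we have $|a_i-u_i(x)|\le hg/4$ for all $i$. If $y$ is played next and $u_i(y)\neq u_i(x)$, then player $i$ receives strong feedback with the sign of $u_i(y)-u_i(x)$.

Use the metric

$$d(s,\tilde s)=\sum_i\Big(\|p_i-\tilde p_i\|_1+\frac{4\Lambda}{h}|a_i-\tilde a_i|\Big),$$

and let $\Delta$ be the diameter of $S$. Write $\sigma_s(x)=\prod_i\sigma_i(x_i)$. The function $z$ is 1-Lipschitz, and so is the map $s\mapsto\sigma_s$ in total variation.

Lemmas 1–3 describe the effects of particular words. Lemmas 4 and 5 show that $z$ is rarely small. Lemma 6 shows that the process forgets its initial state if small values of $z$ are corrected.

**Lemma 1** *There is $\kappa\in(0,1)$ such that a run of any length leaves each $p_i(y)$, each $\sigma_i(y)$, and $z$ at no less than $\kappa$ times its initial value.*

Proof: In one period each propensity keeps at least the fraction $1-r\ge\exp(-r/(1-\bar r))$ of its value. Along a run, a player's stimuli sum to at most $\sum_{k\ge0}\Lambda D(1-h)^k=\Lambda D/h$. So $\kappa=\exp(-\Lambda D/(h(1-\bar r)))$ works for $p_i$, and hence for $\sigma_i$. It works for $z$ because $1-\max_yp_i(y)=\min_y\sum_{y'\ne y}p_i(y')$. QED.

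**Lemma 2** *Every $F_x$ is 1-Lipschitz. There are a word $V$ and constants $\theta\in(0,1)$ and $\delta\in(0,\frac12]$ such that $F_V$ is $\theta$-Lipschitz and, for every $s$, all propensities in $F_V(s)$ are at least $\delta$.*

Proof: Given $x$, player $i$'s update has the form $p_i\mapsto p_iG(a_i)$ for a stochastic matrix $G(a_i)$. On either side of the point $a_i=u_i(x)$, this matrix is the identity plus $r_i(x,a_i)$ times a fixed matrix whose rows have $\ell^1$ norm at most 2. The stimulus vanishes at that point. Hence

$$\|p_iG(a_i)-\tilde p_iG(\tilde a_i)\|_1\le\|(p_i-\tilde p_i)G(a_i)\|_1+2\Lambda|a_i-\tilde a_i|.$$

The first term on the right is at most $\|p_i-\tilde p_i\|_1$. It equals $(1-r)\|p_i-\tilde p_i\|_1$ if the feedback at $a_i$ is positive. Also,

$$2\Lambda+\frac{4\Lambda}h(1-h)=\frac{4\Lambda}h\Big(1-\frac h2\Big).$$

So player $i$'s term in $d$ never grows. When her feedback in the first state is strong and positive, the term is multiplied by at most $\theta=\max(1-r_*,1-h/2)$.

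Let $V$ be the concatenation of the words $x^Ky$ over all ordered pairs of profiles. For each action $y_i$, the box $\{y_i\}\times X_{-i}$ is not closed, so $u_i(y_i,\cdot)$ is not constant. By $(*)$, in the course of $V$ each player receives both strong positive and strong negative feedback for each of her actions. In particular, $F_V$ is $\theta$-Lipschitz.

Some action of player $i$ starts with propensity at least $1/M$, and so has at least $\kappa^{|V|}/M$ throughout $V$. When it receives strong negative feedback, each other action gains at least $wr_*\kappa^{|V|}/M$. By Lemma 1 we may take $\delta=wr_*\kappa^{2|V|}/M$. QED.

**Lemma 3** *If $z(s)\ge q$, where $0<q\le1$, then there is a word $U$ of length $n(K+1)$ such that play from $s$ begins with $UV$ with probability at least $cq^C$.*

Proof: Say that a box $B$ is *$\alpha$-supported* if, for all $i$ and $y\in B_i$, we have $\sigma_i(y)\ge\alpha$, and also $p_i(y)\ge\alpha$ when $B_i\ne X_i$. After any one period such a box is still $\kappa\alpha$-supported.

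Let $x_j$ be an action of largest propensity for each player $j$. For some $i$, either $\varepsilon_i\ge q/(2n)$, or some action $y_i\neq x_i$ has $p_i(y_i)\ge q/(2nM)$. Accordingly, either $X_i\times\{x_{-i}\}$ or $\{x_i,y_i\}\times\{x_{-i}\}$ is $cq$-supported.

Now let $B\ne X$ be an $\alpha$-supported box with at least two profiles. It is not closed, so there are $j$ with $B_j\ne X_j$ and $y,y'\in B$ with $u_j(y)>u_j(y')$. The word $y^Ky'$ has probability at least $(\kappa^K\alpha)^{n(K+1)}$. By $(*)$, its last letter gives each action of $j$ other than $y'_j$ a propensity of at least $wr_*\kappa^K\alpha$. The box obtained by replacing $B_j$ with $X_j$ is then $c\alpha$-supported.

After at most $n$ such steps, $X$ is $cq$-supported. From then on, any word of bounded length has probability at least $cq^C$. Pad the word constructed so far to length $n(K+1)$ and append $V$. QED.

For the next lemma, fix $\eta_0>0$ with $\eta_0<\min(r_*,\kappa,\frac12)$ and $\kappa(1-\eta_0)>\eta_0$. For $\eta\le\eta_0$, consider the band

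$$Z_\eta=\{s:\eta^2<z(s)\le\eta\}.$$

A state in the band has a unique profile $x$ with $p_i(x_i)\ge1-\eta$ for all $i$. By Lemma 1, this profile does not change while the process stays in the band.

Call period $t$ a *deviation* if $s_0,\dots,s_t\in Z_\eta$ and the profile played in period $t$ is not $x$. Let $f_\eta(L)$ be the supremum of the probability of at least $L$ deviations, taken over all $\varepsilon$ with $\sum_i\varepsilon_i\le\eta^3$ and all $s_0\in Z_\eta$. The strong Markov property gives

$$f_\eta(L+L')\le f_\eta(L)f_\eta(L').\tag{1}$$

**Lemma 4** *If $L\ge1$ and $\eta\le\min(\eta_0,1/L)$, then*

$$f_\eta(L+1)\le CL\eta+(C/L)^{L/2},$$

*with $C$ independent of $L$ and $\eta$. In a strongly responsive game, $f_\eta(2)\le C\eta$.*

Proof: *Step 1: the probabilities of deviations.* Put $e_i=1-p_i(x_i)$. Player $i$ departs from $x_i$ with probability between $c(e_i+\varepsilon_i)$ and $e_i+\varepsilon_i$. So at a state in the band, a deviation has probability between $cz$ and $z$. A departure by two or more players has probability at most $z^2$.

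Give a unilateral deviation by $i$ to the action $y_i$ the *weight* $v=p_i(y_i)/e_i$, with $v=0$ if $e_i=0$. Its probability is at most $ve_i+\varepsilon_i\le(v+\eta)z$, because $\varepsilon_i\le\eta^3<\eta z$. Thus, conditional on the past and on a deviation occurring now, for every $v_0\ge0$,

$$\Pr(\text{not unilateral})\le C\eta,\qquad \Pr(\text{unilateral, of weight}\le v_0)\le C(v_0+\eta).\tag{2}$$

Summing over its possible dates shows that the same bounds hold for the probability that the $k$th deviation occurs and is of the stated kind, conditional on the history through the previous deviation.

Call a deviation *regular* if it is unilateral and immediately preceded by $K$ plays of $x$. The probability of a deviation in the first $K$ periods, or in the $K$ periods after a given deviation, is at most $K\eta$. By (2), the probability that there is an irregular deviation among the first $L+1$ is therefore at most $CL\eta$. It remains to bound the probability of the event $\mathcal R$ that there are at least $L+1$ deviations and the first $L+1$ are regular.

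*Step 2: on $\mathcal R$, each of the first $L$ deviations hurts the deviator and affects nobody else.* Let player $i$ make such a deviation in period $t$, producing the profile $y$. The next deviation is regular, so $x$ is played in period $t+1$, and both $s_{t+1}$ and $s_{t+2}$ lie in the band. Consequently no player $j$ receives strong negative feedback for $x_j$ in period $t$ or $t+1$, since this would give $e_j\ge r_*>\eta$.

If $u_j(y)<u_j(x)$ for some $j\ne i$, then by $(*)$ such feedback occurs in period $t$. If $u_j(y)>u_j(x)$ for any $j$, including $i$, then her aspiration in period $t+1$ exceeds $u_j(x)$ by at least $hg-hg/4$. Such feedback then occurs in period $t+1$. Hence

$$u_j(y)=u_j(x)\ \text{ for all }j\ne i,\qquad u_i(y)<u_i(x).\tag{3}$$

The last inequality is strict because the box $\{x,y\}$ is not closed. In a strongly responsive game (3) is impossible, so $\mathcal R$ is empty. Taking $L=1$ proves the second claim.

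*Step 3: on $\mathcal R$, the weights of the first $L$ deviations have a bounded sum.* Let $Y_i$ be the set of actions $y_i$ such that moving from $x$ to $(y_i,x_{-i})$ changes another player's payoff. It is nonempty, because $X_i\times\{x_{-i}\}$ is not closed. Put $\lambda_i=p_i(Y_i)/e_i\in[0,1]$, with $\lambda_i=0$ if $e_i=0$.

Consider a player $i$ who makes at least one of the first $L$ deviations. Follow her from her first deviation through the $L$th deviation of the process. By $(*)$ and (3), her first deviation leaves $a_i-u_i(x)\le hg/4-hg<0$. All her later payoffs in this interval are at most $u_i(x)$, so $a_i\le u_i(x)$ persists.

Whenever she uses $x_i$ in this interval, she receives $u_i(x)$, by (3). Axiom 3 then scales all her other propensities by the same positive factor, so $\lambda_i$ is unchanged.

Whenever she deviates, she uses an action $y_i\notin Y_i$ and receives strong negative feedback. Then $e_i$ does not rise, while $p_i(Y_i)$ rises by at least $wr_*p_i(y_i)$. So $\lambda_i$ rises by at least $wr_*v$, where $v$ is the weight of the deviation.

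Since $\lambda_i\le1$ for every player, the first $L$ weights sum to at most $n/(wr_*)$.

*Step 4.* On $\mathcal R$, at least half of the first $L$ deviations therefore have weight at most $v_0=2n/(wr_*L)$. Apply (2) successively, and sum over the at most $2^L$ choices of these deviations. Since $\eta\le1/L$,

$$\Pr(\mathcal R)\le2^L\min\{1,C(v_0+\eta)\}^{L/2}\le(C/L)^{L/2}.$$

QED.

Call a bounded function $\psi(\eta)\ge0$ *negligible* if it is $O(\eta^A)$ as $\eta\to0$ for every $A$. When the game is strongly responsive, require instead that it be at most $C\exp(-c\log^2(1/\eta))$. In either sense, negligibility is preserved by finite sums, by multiplication by any fixed power of $\eta$, and by substituting $c\eta^b$ for $\eta$ with $b>0$. A function of $t$ is called negligible if it is negligible in $1/t$.

**Lemma 5** *There is a negligible $\psi$, independent of $\varepsilon$, such that $z(s_0)>\eta$ implies*

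$$\Pr\big(z(s_k)<\eta^3\text{ for some }k\le t\big)\le t\,\psi(\eta).$$

Proof: We may assume that $\eta$ is small. We may also assume that $\sum_i\varepsilon_i\le\eta^3$, since otherwise the event is empty.

On the event, let $k$ be the first date with $z(s_k)\le\eta^2$, and let $j$ be the last earlier date with $z(s_j)>\eta$. Then $z(s_{j+1})\ge\kappa\eta>\eta^2$. So $j+1<k$, and $s_{j+1},\dots,s_{k-1}$ lie in $Z_\eta$.

Suppose the process restarted at date $j+1$ has $m$ deviations. Then periods $j,\dots,k-1$ consist of at most $2m+2$ runs, and Lemma 1 gives $\eta^2\ge\kappa^{2m+2}\eta$. Hence $m\ge m_\eta:=\lceil c_1\log(1/\eta)\rceil$ for a constant $c_1>0$. Summing over $j$ and using the Markov property bounds the probability by $tf_\eta(m_\eta)$.

In a strongly responsive game, (1) and Lemma 4 give $f_\eta(m_\eta)\le(C\eta)^{\lfloor m_\eta/2\rfloor}$, which is negligible.

In general, given $A$, fix $L$ with $2(C/L)^{L/2}\le e^{-A(L+1)}$. For all sufficiently small $\eta$, Lemma 4 gives $f_\eta(L+1)\le e^{-A(L+1)}$. Then (1) gives $f_\eta(m_\eta)\le e^{A(L+1)}\eta^{c_1A}$. Since $A$ is arbitrary, $f_\eta(m_\eta)$ is negligible. QED.

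For $0<q\le\delta$, define an *auxiliary process*. It uses the same maps $F_x$, but at the state $s$ it draws the profile from

$$\sigma^q_s=(1-\varphi(s))\,\sigma_s+\varphi(s)\,\mathrm{Unif}(X),\qquad\varphi(s)=\max\{q-z(s),0\}.$$

Its transitions agree with those of the true process wherever $z\ge q$. Moreover, $\sigma_s^q\ge\sigma_s/2$, and $s\mapsto\sigma^q_s$ is 2-Lipschitz in total variation. Write $Q^t_s$ for its distribution at date $t$.

Both processes have the Feller property on the compact space $S$. In particular, the auxiliary process has a stationary distribution $\nu$. The next proof uses the truncated-metric coupling method of Hairer, Mattingly and Scheutzow (2011).

**Lemma 6** *There are constants $b,c,C>0$, independent of $q$ and $\varepsilon$, such that $W(Q_s^t,\nu)\le C\exp(-cq^bt)$ for all $s$ and $t$.*

Proof: From any state, follow the letters of $V$ until $z\ge q/2$. By Lemma 2 this happens by the end of $V$, and until then each letter has probability at least $q/(2|X|)$. So by Lemma 1, with probability at least $cq^C$ we have $z(s_{|V|})\ge\kappa^{|V|}q/2$.

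Now apply Lemma 3 and the inequality $\sigma^q_s\ge\sigma_s/2$. It follows that from every state, the first $R=2|V|+n(K+1)$ periods end with $V$ with probability at least $\beta:=cq^C$. By Lemmas 1 and 2, once $V$ has been played it is immediately repeated with probability at least a constant $c_0>0$.

For $m\ge1$, put $k=R+(m-1)|V|$ and $\rho=2\theta^m\Delta$. Take the least $m$ for which

$$2k\rho\le(1-\theta)\beta/2.$$

Then $m$ and $k$ are at most $C\log(1/q)$. Let $d_\rho=\min(1,d/\rho)$. Run two copies of the process for $k$ periods, from $s$ and $\tilde s$.

*Case (a): $d(s,\tilde s)<\rho$.* Couple the two profiles maximally in each period. While the profiles agree, the distance does not grow. So they disagree at some point with probability at most $2k\,d(s,\tilde s)$. If they always agree and the first copy plays $V$, the distance is multiplied by at most $\theta$. Hence

$$\mathbb E\,d_\rho(s_k,\tilde s_k)\le\big(2k\rho+1-(1-\theta)\beta\big)\,d_\rho(s,\tilde s)\le\big(1-(1-\theta)\beta/2\big)\,d_\rho(s,\tilde s).$$

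*Case (b): $d(s,\tilde s)\ge\rho$.* Run the copies independently. With probability at least $\beta^2c_0^{2m}$, both end with $V^m$. Their distance is then at most $\theta^m\Delta=\rho/2$. Hence

$$\mathbb E\,d_\rho(s_k,\tilde s_k)\le\big(1-\beta^2c_0^{2m}/2\big)\,d_\rho(s,\tilde s).$$

In both cases the factor is at most $1-cq^C$. So the $k$-period transition operator multiplies the $d_\rho$-Lipschitz constant of any function by at most this factor. Since $d\le2\Delta d_\rho$ and $d_\rho\le1$, we obtain

$$W(Q^t_s,\nu)\le2\Delta(1-cq^C)^{\lfloor t/k\rfloor}.$$

The lemma follows because $k\le C/q$. QED.

The lemmas now yield the theorem.

**Proof of (2).** Let $\gamma=1/(6b)$. For large $t$, put $\eta=t^{-\gamma}$ and $q=\eta^3$, so that $q^bt=\sqrt t$.

Suppose $z(s)>\eta$. By Lemma 5, the true and auxiliary processes from $s$ can be coupled to agree through date $2t$, except with probability at most $2t\psi(\eta)$. Compare each distribution with $\nu$ by means of Lemma 6. This gives

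$$W(P^{t'}_s,P^{t''}_{\tilde s})\le\xi(t):=4\Delta t\,\psi(t^{-\gamma})+Ce^{-c\sqrt t}\tag{4}$$

whenever $t',t''\in[t,2t]$ and $z(s),z(\tilde s)>t^{-\gamma}$. Both $\xi(t)$ and $\sum_{j\ge0}\xi(2^jt)$ are negligible.

Fix a state $s^\circ$ with uniform propensities, so that $z(s^\circ)\ge1$. By (4), the sequence $P^t_{s^\circ}$ is Cauchy. Its limit $\mu_\varepsilon$ is stationary, by the Feller property. Applying (4) along the dates $t,2t,4t,\dots$ gives

$$W(P^t_s,\mu_\varepsilon)\le\chi(t)\qquad\text{whenever }z(s)>t^{-\gamma},\tag{5}$$

where $\chi$ is negligible and independent of $\varepsilon$. Small values of $t$ are covered by enlarging the constants. QED.

**Proof of (3).** There is a $2\eta^{-3}$-Lipschitz function from $S$ to $[0,1]$ that equals 1 where $z\le\eta^3/2$ and 0 where $z\ge\eta^3$. Apply (5) and Lemma 5 from $s^\circ$, with $t=\lceil1/\eta\rceil$. This gives

$$\mu_\varepsilon(z\le\eta^3/2)\le t\psi(\eta)+2\eta^{-3}\chi(t).$$

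Therefore

$$\mu_\varepsilon(z\le q)\text{ is negligible in }q.\tag{6}$$

In particular, $\mu_\varepsilon(z=0)=0$.

By Lemma 1, the set $S^+$ of totally mixed states is never left. Stationarity therefore implies $\int_{S\setminus S^+}P_s^R(S^+)\,\mu_\varepsilon(ds)=0$. By Lemmas 2 and 3, the integrand is positive wherever $z>0$. Hence $\mu_\varepsilon(S^+)=1$.

For fixed $t$, the distribution $P^t_{s^\circ}$ is carried by a fixed finite set, with probabilities that are polynomials in $\varepsilon$. By (5), $\mu_\varepsilon$ is a uniform limit of these continuous functions of $\varepsilon$, so it is continuous. QED.

**Proof of (1).** At an unlocked state with $z=0$, some player is dissatisfied with the only profile that can be played. Then $z>0$ one period later. So we may assume $z(s_0)>0$, and (5) gives weak convergence.

Let $f$ be 1-Lipschitz with $\int f\,d\mu_\varepsilon=0$, so that $|f|\le\Delta$. Let $T$ be large, $j\le T$ and $k\ge\sqrt T$. Lemma 5, with $\eta=T^{-\gamma/7}$, gives $z(s_j)>k^{-\gamma}$ except with probability at most $T\psi(T^{-\gamma/7})$. Conditioning on $s_j$ and using (5),

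$$|\mathbb E f(s_j)f(s_{j+k})|\le\Delta\chi(k)+\Delta^2T\psi(T^{-\gamma/7})=O(1/T).$$

Only $O(T^{3/2})$ pairs of dates below $T$ are less than $\sqrt T$ apart. So the average $T^{-1}\sum_{t<T}f(s_t)$ has second moment $O(T^{-1/2})$. By the Borel–Cantelli lemma, it tends to zero almost surely along $T=m^4$. Since $f$ is bounded and $(m+1)^4/m^4\to1$, it does so along all $T$. A countable dense family of Lipschitz functions now gives almost sure weak convergence of the empirical distribution.

Finally, the indicator that $x$ is played in period $t$, minus $\sigma_{s_t}(x)$, is a bounded martingale difference. So the frequency of $x$ converges almost surely to $\int\sigma_s(x)\,\mu_\varepsilon(ds)$. This is positive by part (3). QED.

**Proof of the converse.** Let $B\neq X$ be a closed box with at least two profiles. Make each $p_i$ uniform on $B_i$. For each player with $B_i\ne X_i$, set $a_i$ equal to her constant payoff on $B$. This state is not locked, because some player mixes. As long as play is in $B$, the players with $B_i\ne X_i$ receive zero stimulus and keep their propensities and aspirations. So play never leaves $B$. QED.

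### Proof of Theorem 2

The game is strongly responsive, so (5) and (6) hold in the stronger sense of negligibility.

**Upper bounds.** The average error is at most $\chi(t)+\Delta\mu_0(z\le t^{-\gamma})$. For the run of $x$, note that $\sigma_s(x)\le1-z(s)/n$. By Lemma 1, the probability of the run is at most

$$\mu_0(z\le t^{-1/2})+(1-\kappa t^{-1/2}/n)^t.$$

Both bounds are negligible.

**Lower bounds.** Let $H_t$ be the set of states with $a_i\le u_i(x)$ and $p_i(y_i)\le t^{-2}$ for all $i$. By (6), we can fix $q_0\in(0,1]$ with $\mu_0(z\ge q_0)\ge\frac12$. From a state with $z\ge q_0$, consider the word

$$U\,V\,y^K\,(x^Ky)^m,$$

where $U$ is given by Lemma 3.

After $y^K$ we have $a_i<u_i(x)$ for all $i$, by $(*)$, and this persists through the rest of the word. So no later play of $x$ raises $p_i(y_i)$. By $(*)$, each later play of $y$ multiplies $p_i(y_i)$ by at most $1-r_*$. Thus the word leads into $H_t$ for some $m\le C\log t$ that does not depend on the initial state.

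The prefix $UV$ has probability at least $c$. By Lemmas 1 and 2, the $j$th letter after it has conditional probability at least $(\kappa^j\delta)^n$. There are at most $C\log t$ such letters, so the word has probability at least $\exp(-C\log^2t)$. Its length does not depend on the initial state, so stationarity gives

$$\mu_0(H_t)\ge\exp(-C\log^2t).$$

Playing $x$ keeps the state in $H_t$. So from $H_t$, the profile $x$ is played in all of periods $0,\dots,t$ with probability at least $1-n(t+1)/t^2$. This proves the first lower bound.

It also shows that, for $s\in H_t$, the 1-Lipschitz function $s'\mapsto\sigma_{s'}(x)$ has expectation at least $1-n(t+1)/t^2$ under $P_s^t$. Under $\mu_0$ its expectation is a constant less than one. Hence $W(P^t_s,\mu_0)\ge c$ on $H_t$ for large $t$, which proves the second lower bound. QED.

### Proof of Theorem 3

As in BDT, the plan is to use inertia to find one state that is accessible from all states. Every path described below is finite and has positive probability. Players not mentioned at a given step are inert.

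Call a profile *playable* if it has positive probability at the current state. Put $J_l=E\cup\{j_1,\dots,j_l\}$. We first prove the following claim by induction on $l$.

> $(C_l)$ If $x$ is playable and $y$ agrees with $x$ outside $J_l$, then $y$ can be made playable along a path on which only $j_1,\dots,j_l$ update.

Claim $(C_0)$ holds by the definition of an erratic player. Assume $(C_{l-1})$ and write $j=j_l$. If $y_j=x_j$, then $(C_{l-1})$ already gives the result, so suppose $y_j\ne x_j$.

By condition 2, there are profiles $x^+$ and $x^-$, possibly equal, that agree with $x$ outside $J_{l-1}$ and at which $j$ can receive payoffs $\pi^+>\pi^-$, respectively. Proceed in three steps.

(i) Use $(C_{l-1})$ to make $x^+$ playable. Repeat it with payoff $\pi^+$, updating only $j$'s aspiration, until $a_j=\pi^+$. This takes finitely many periods, by (G1).

(ii) Use $(C_{l-1})$ to make $x^-$ playable. Play it once with payoff $\pi^-$, updating only $j$'s propensities. By (G3), $y_j$ can receive positive propensity.

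(iii) The profile $(y_j,x^-_{-j})$ is now playable and agrees with $y$ outside $J_{l-1}$. Apply $(C_{l-1})$ once more.

This proves $(C_l)$.

A variant of these steps makes $p_j(x_j)$ maximal, for any playable $x$. First set $a_j=\pi^-$ by repeating $x^-$. Then repeat $x^+$ with payoff $\pi^+$, updating only $j$'s propensities. By (G2), $x^+$ remains playable and $p_j(x_j)$ reaches its maximum. Finally, use $(C_{l-1})$ to make $x$ playable again. Only $j_1,\dots,j_l$ update on this path.

Now start from any state. By $(C_k)$, every profile can be made playable without any erratic player updating. For each $i\in E$, condition 1 lets us fix in advance a lower and a higher possible payoff, and profiles that produce them. Set $a_i$ to the lower payoff by repeating the first profile. Then repeat the second with the higher payoff, updating only her propensities, until the action she uses there has maximal propensity. Do this for each erratic player in turn.

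Next fix a profile $x^*$ and make it playable. For $l=k,k-1,\dots,1$, use the variant above to make $p_{j_l}(x^*_{j_l})$ maximal. Because of the order, no propensity vector that has already been set is disturbed. Finally, repeat $x^*$ with a fixed possible payoff vector, updating only aspirations, until they equal those payoffs.

The resulting state does not depend on the initial one. So the finite chain has a single recurrent class, which is aperiodic because all players may be inert. The chain therefore converges from every state to its unique stationary distribution. QED.
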